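# Optimal Control with Pointwise Convex Constraints: The Worst-Case Number of Newton Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic control problems with control cost $\alpha$ and pointwise convex constraints are considered. We study all deterministic methods that access the control-to-observation operator only through linear optimality systems with freely chosen pointwise weights. These include interior point methods and semismooth Newton methods with any damping or continuation. For a Euclidean ball whose boundary contains the origin, and over operators of norm at most one, the best worst-case convergence factor per system is exactly $(\sqrt{1+\alpha}-\sqrt\alpha)/(\sqrt{1+\alpha}+\sqrt\alpha)$. With $N$ cells, the number of systems needed for accuracy $N^{-3/2}$ is of order $\min\{\sqrt N,\alpha^{-1/2}\}$, up to a factor $\log N$. For an elliptic system in $n$ dimensions with a general bounded observation operator, at least of order $\alpha^{-n/(2n+8)}$ systems are needed in the worst case. In a relative form, the lower bounds extend to all proper closed convex sets with interior.

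*Key words and phrases.* optimal control, control constraints, semismooth Newton method, interior point method, lower complexity bounds.

## 1. Introduction

The local convergence of semismooth Newton methods for control constrained problems is well understood [7, 18]. Kunisch and Lu [9] proved superlinear convergence for elliptic systems with Euclidean norm constraints. In their experiments the region of convergence shrinks with the control cost $\alpha$, and they use continuation in $\alpha$ as a remedy. Other remedies are line searches [8, 19], regularized Newton steps [1], proximal point methods [6] and interior point methods [14]. In this paper we ask how many linear systems are needed by the best possible strategy of this kind.

Let $\Omega\subset\mathbb R^n$ be a bounded domain of measure one, $K\subset\mathbb R^m$ a closed convex set, and $0<\alpha\le1$. Let $S:(L^2(\Omega))^m\to Y=\ell^2$ be bounded and linear, and let $z\in Y$.

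**Problem 1.1.**
$$\min J(u)=\tfrac12\|Su-z\|^2+\tfrac\alpha2\|u\|^2\quad\text{such that } u(\mathbf x)\in K \text{ a.e. in }\Omega.$$

Its optimality system is $u=P_K(p/\alpha)$, $p=S^*(z-Su)$, where $P_K$ is the pointwise projection. Newton-type methods replace the first equation by a pointwise affine relation and solve
$$u=f+Dp,\qquad p=S^*\xi,\qquad \xi=g-Su. \tag{1.1}$$
We call (1.1) a *Newton system*. We allow the matrix field $D$ and the data $f,g$ to depend in any way on earlier results, and we count only the number of systems. Put
$$\rho=\frac{\sqrt{1+\alpha}-\sqrt\alpha}{\sqrt{1+\alpha}+\sqrt\alpha}.$$
For deterministic methods and a unit ball $K$ with $0\in\partial K$, we prove the following.

1. Over all $S$ with $\|S\|\le1$, the smallest error in the cost that $k$ systems can guarantee is $\rho^{2k}\|z\|^2$, up to factors depending only on $\alpha$ (Theorem 3.4). A constant weight $D$ attains this rate, so adapting the weights cannot improve it.
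2. For $N$ cells and $\|S\|,\|z\|\le1$, the number of systems needed for accuracy $N^{-3/2}$ is of order $\min\{\sqrt N,\alpha^{-1/2}\}$, up to a factor $\log N$ (Theorem 3.6). In particular, no choice of weights improves the power $\sqrt N$ in the interior point bound.
3. For an elliptic system with a general observation operator of norm at most one, at least of order $\alpha^{-n/(2n+8)}$ systems are needed even to come within a factor two of the optimal cost (Theorem 4.1). On this class no continuation strategy has a count polylogarithmic in $1/\alpha$.

The difficult operator depends on the method and on $k$, so there is no conflict with superlinear convergence on a fixed problem. The third result does not cover observation of the full state, which is the case treated in [9].

Lower bounds of this type originate with Nemirovsky and Yudin [12]. They are known for first order methods [13], for local second order information [2], and for evaluations of a fixed resolvent [16]. These results do not apply to (1.1), where the weights may change freely and need not be derivatives at any point. Indeed, a single system solves the classical tridiagonal quadratic example. The lower bounds for interior point methods in [4, 17] concern particular families of algorithms, as does the study of mesh dependence of active set methods in [15]. We are not aware of an earlier polynomial lower bound for arbitrary weights.

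We use the resisting oracle technique of [12] and the chain of [13]. The new device is to pair each link of the chain with a second constraint, which is inactive at the solution and cancels that link in the current Newton matrix. To reach $\sqrt N$ we also use a reweighting lemma from [3] and the freezing of coordinates familiar from discrepancy theory [11].

Sections 2 and 3 treat constraint sets with the origin on their boundary. Section 2 defines the methods and gives the upper bound, and Section 3 proves the lower bounds. Section 4 contains the extensions to elliptic systems, to general convex sets, and to randomized methods with inexact solves.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norms and inner products of $L^2$ and $Y$. In $\mathbb R^N$ the Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, the unit vectors are $\delta_i$, and $\mathbf 1=\sum_i\delta_i$. For a matrix, $|\cdot|$ and $|\cdot|_\infty$ are taken entrywise, and $\|\cdot\|$ is the operator norm. The optimal value of Problem 1.1 is $V(S)$.

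## 2. Newton Systems for a Special Case

Except in Section 4.2, we assume that there are a unit vector $\nu$ and $r_0>0$ with
$$0\in K,\qquad r_0\nu\in K,\qquad v\cdot\nu\ge0\ \text{ for all }v\in K. \tag{2.1}$$
Examples with $r_0=1$ are the ball $\{|v-\nu|\le1\}$ and the box $[0,1]^m$.

**Definition 2.1.** A *query* is a triple $(D,f,g)\in L^\infty(\Omega,\mathbb R^{m\times m})\times(L^2(\Omega))^m\times Y$. An *answer* is a solution $(u,p,\xi)$ of (1.1). If the homogeneous system has a nonzero solution, the answer may instead be such a solution, marked as homogeneous. A *method with $k$ queries* knows all data except $S$. It chooses each query as an arbitrary function of the previous answers, and finally returns an admissible control $\hat u$.

If $I+SDS^*$ is invertible, for instance when $D\ge0$, the only answer is the unique solution of (1.1). The homogeneous alternative serves only to admit indefinite weights.

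*Remark 2.1.* The semismooth Newton step at $\bar p$ takes for $D$ a generalized derivative of $P_K(\cdot/\alpha)$, with $f=P_K(\bar p/\alpha)-D\bar p$ and $g=z$. Eliminating the new multiplier from the step of [9] gives
$$D=\frac1\beta\Big(I-\frac{\bar p\otimes\bar p}{\beta|\bar p|}\chi_{\{|\bar p|>\alpha\}}\Big).$$
An interior point step with barrier $B$ and parameter $t$ has $D=(\alpha I+t\nabla^2B)^{-1}$. Continuation in $\alpha$ changes only $D$ and $f$. Queries with $D=0$ apply $S$ and $S^*$. Line searches along computed directions need no queries, by linearity.

The upper bound is the known rate of the Peaceman–Rachford iteration [5, 10], stated for the cost.

**Proposition 2.2.** *There is a method with $k$ queries such that $J(\hat u)-V(S)\le4\alpha^{-1}\rho^{2k}\|z\|^2$ whenever $\|S\|\le1$.*

*Proof.* Let $\gamma=(\alpha+\alpha^2)^{-1/2}$, $v_0=0$ and
$$v_{l+1}=\big(2(I+\gamma\nabla J)^{-1}-I\big)(2P_K-I)v_l,\qquad \hat u=P_Kv_k.$$
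Each step is one query with $D=\gamma(1+\gamma\alpha)^{-1}I$. Since $\alpha I\le\nabla^2J\le(1+\alpha)I$, the first factor is a $\rho$-contraction. The second is nonexpansive. If $u^*$ is the solution, the fixed point is $v^*=u^*-\gamma\nabla J(u^*)$, and $P_Kv^*=u^*$. From $(v_k-\hat u,\hat u-u^*)\ge0$ we get
$$\gamma(\nabla J(u^*),\hat u-u^*)\le\big((v_k-v^*)-(\hat u-u^*),\hat u-u^*\big)\le\tfrac14\|v_k-v^*\|^2.$$
Hence
$$J(\hat u)-V(S)\le\Big(\frac1{4\gamma}+\frac{1+\alpha}2\Big)\|v_k-v^*\|^2\le2\rho^{2k}\|v^*\|^2.$$
Finally $v^*=(1-\gamma\alpha)u^*+\gamma S^*(z-Su^*)$, so $\|v^*\|^2\le4V(S)/\alpha\le2\|z\|^2/\alpha$. □

**Lemma 2.3.** *For fixed $z$ we have $|V(S)-V(S')|\le\alpha^{-1/2}\|z\|^2\|S-S'\|$.*

*Proof.* Since $0\in K$, both $\sqrt{2V(S)}$ and $\sqrt{2V(S')}$ are at most $\|z\|$, and both minimizers have norm at most $\alpha^{-1/2}\|z\|$. Inserting each minimizer into the other problem shows that the two square roots differ by at most $\alpha^{-1/2}\|z\|\|S-S'\|$. □

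We next describe the form of the difficult operators. Let $\chi_1,\dots,\chi_N\ge0$ be bounded functions with $\|\chi_i\|=1$ and $\chi_i\chi_j=0$ for $i\ne j$. Put
$$Ex=\sum_ix_i\chi_i\nu,\qquad H=\max_i\|\chi_i\|_{L^\infty}.$$
Then $E$ is an isometry, and $E^*DE$ is diagonal for every $D$. By (2.1), $E^*u\ge0$ for admissible $u$, and $Ex$ is admissible if $0\le x_i\le r_0/H$ for all $i$.

Take vectors $h_0,\dots,h_T$ and $e_1,\dots,e_T$ in $\mathbb R^N$, orthonormal $\eta_0,\dots,\eta_T\in Y$, and $s,\zeta>0$. With $e_{T+1}=0$, define
$$\varphi_l=h_l+e_{l+1},\qquad S_lu=s\sum_{l'=0}^{l-1}(\varphi_{l'}\cdot E^*u)\,\eta_{l'},\qquad z=\zeta\eta_0. \tag{2.2}$$

**Lemma 2.4.** *Let $s=\frac12$, $\zeta\le r_0\sqrt\alpha/H$, $h_0=0$ and*
$$e_l=\delta_{j_l}-\theta_l\delta_{i_l},\qquad h_l=-\delta_{j_l}-\theta_l\delta_{i_l},\qquad l=1,\dots,T,$$
*with $2T$ distinct indices and $\theta_l\in[0,1]$. Then $\|S_{T+1}\|\le1$ and*
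$$V(S_{T+1})-V(S_T)\ge\tfrac12(1-\rho^2)^2\rho^{2T}\zeta^2.$$

*Proof.* The vector $\sum_l\xi_l\varphi_l$ has the entries $\xi_{l-1}-\xi_l$ at $j_l$ and $-\theta_l(\xi_{l-1}+\xi_l)$ at $i_l$, and vanishes elsewhere. Its norm is therefore at most $2|\xi|$.

For either operator, $J(u)\ge J(EE^*u)$. The minimizer of $J(Ex)$ over $x\ge0$ has norm at most $\zeta/\sqrt\alpha$, so it gives an admissible control. Hence $V=\min_{x\ge0}J(Ex)$. By duality, $V(S_{T+1})=-\min F$ and $V(S_T)=-\min_{\xi_T=0}F$, where
$$F(\xi)=\tfrac12|\xi|^2-\zeta\xi_0+\frac1{8\alpha}\sum_{l=1}^T\Big[(\xi_{l-1}-\xi_l)_+^2+\theta_l^2(-\xi_{l-1}-\xi_l)_+^2\Big].$$
For a positive decreasing vector, $\nabla F=0$ is equivalent to
$$\sum_{l=0}^T\xi_l=\zeta,\qquad \xi_{l-1}+\xi_{l+1}=(2+4\alpha)\xi_l\quad(1\le l\le T),\qquad \xi_{T+1}:=\xi_T.$$
Write $\rho=\exp(-\lambda)$, so that $\cosh\lambda=1+2\alpha$. A positive multiple of $\cosh((T+\frac12-l)\lambda)$ solves these equations and is thus the minimizer. Summation gives
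$$\xi_T=\zeta\,\frac{\sinh\lambda}{\sinh((T+1)\lambda)}\ge\zeta(1-\rho^2)\rho^T.$$
By strong convexity, forcing the last coordinate to vanish raises $\min F$ by at least $\xi_T^2/2$. □

## 3. Lower Bounds for Newton Methods

We build the chain while the method runs. Each new vector $\varphi_l$ must be orthogonal to $E^*u$ for every control $u$ already returned. Two lemmas achieve this by small corrections. The first is a form of the reweighting lemma of [3]. We regard $\mathbb R^L$ as the space of vectors supported in the index set $L$.

**Lemma 3.1.** *Let $L\subset\{1,\dots,N\}$, $\kappa>0$, and let $U\subset\mathbb R^N$ be a subspace of dimension at most $r$. There are $G\subset L$ with $\#(L\setminus G)\le r/\kappa$ and a linear map $R:\mathbb R^G\to\mathbb R^L$ of rank at most $r$ such that, for all $v\in\mathbb R^G$ and $j\in G$,*
$$v-Rv\perp U,\qquad\|R\|\le1,\qquad|R\delta_j|_\infty\le\kappa,\qquad|R\delta_j|^2\le\kappa.$$

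*Proof.* Let $a_i\in\mathbb R^r$ be the rows of a matrix whose columns span $U$. For $\varepsilon>0$ minimize
$$\log\det M-\kappa\sum_{i\in L}t_i,\qquad M=\varepsilon I+\sum_{i\in L}\exp(t_i)\,a_ia_i^T,$$
over $t_i\le0$. The function is coercive there, so a minimizer exists. At the minimizer put $w_i=\exp(t_i/2)$ and $\Pi_{ij}=w_iw_j\,a_i^TM^{-1}a_j$. Then $0\le\Pi\le I$ and $\operatorname{rank}\Pi\le r$.

Optimality gives $\Pi_{ii}\le\kappa$, with equality if $t_i<0$. Since $\operatorname{tr}\Pi\le r$, the set $G=\{i:t_i=0\}$ omits at most $r/\kappa$ indices. Put $R_{ij}=w_i\Pi_{ij}$ for $j\in G$. The three bounds follow from $\|\Pi\|\le1$, $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$ and $\Pi^2\le\Pi$. Moreover, for $j\in G$,
$$\Big|a_j-\sum_iR_{ij}a_i\Big|^2=|\varepsilon M^{-1}a_j|^2\le\varepsilon\kappa.$$
Let $\varepsilon\to0$ along a sequence on which $G$ is constant and $R$ converges. □

The next lemma produces one link. Its essential conclusion is $h\cdot de=0$, where $d$ will be the weight of the current query. The matrix $A$ records the corrections made so far.

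**Lemma 3.2.** *Let $r\ge1$ and $\kappa=12r/N\le\frac14$. Let $U$ be a subspace with $\dim U\le r$, $d$ a diagonal matrix, $Z$ a set of at most $N/4$ indices, and $A\in\mathbb R^{N\times2}$. There are distinct $i,j\notin Z$, $\theta\in[0,1]$ and vectors*
$$e=\delta_j-\theta\delta_i+e',\qquad h=-\delta_j-\theta\delta_i+h',\qquad b=\delta_j+b'$$
*with the following properties.*

(1) *$e,h,b\perp U$ and $h\cdot de=0$.*

(2) *Each of $e',h',b'$ has maximum norm at most $4\kappa$ and Euclidean norm at most $4\sqrt\kappa$.*

(3) *With $a=|A|/\sqrt N$, the matrix $A^+=A+[\,e'+h',\ b'\,]$ satisfies*
$$|A^+|^2\le|A|^2+64a+37\kappa,\qquad|A^+|_\infty\le\max\{|A|_\infty,\ 2a+6\kappa\}.$$

*Proof.* Let $L$ consist of the indices outside $Z$ at which the row of $A$ has norm at most $2a$. Then $\#L\ge N/2$. Apply Lemma 3.1 to $U$, obtaining $G_1,R_1$, and then to $U+d\operatorname{range}R_1$, obtaining $G_2,R_2$. We have
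$$\#(G_1\cap G_2)\ge N/2-3r/\kappa=N/4.$$
Discard the indices at which the row of $R_1^TA$ or of $R_2^TA$ has norm greater than $4a$. Since $\|R_1\|,\|R_2\|\le1$, each matrix removes at most $N/16$ indices, and at least $N/8\ge3$ remain. Among these we find $i\ne j$ with $d_id_j\ge0$ and $|d_j|\le|d_i|$. Choose $\theta\in[0,1]$ with $\theta^2d_i=d_j$.

Put $v=\delta_j-\theta\delta_i$, $e=v-R_1v$ and $b=\delta_j-R_1\delta_j$. The $2\times2$ block of $R_2$ on $\{i,j\}$ has absolute row sums at most $2\kappa\le\frac12$. Hence there is $w\in\mathbb R^{\{i,j\}}$ with $|w|_\infty\le2$ such that $h=w-R_2w$ has the entries $-1$ at $j$ and $-\theta$ at $i$. All three vectors are orthogonal to $U$. Since also $h\perp dR_1v$,
$$h\cdot de=h\cdot dv=-d_j+\theta^2d_i=0.$$
This proves (1).

The vector $h'$ is $-R_2w$ with the entries $i,j$ set to zero. Thus $e',h',b'$ have maximum norms at most $2\kappa,4\kappa,\kappa$ and Euclidean norms at most $2\sqrt\kappa,4\sqrt\kappa,\sqrt\kappa$. This proves (2).

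By the choice of $i$ and $j$, the inner products of $e',h',b'$ with a column of $A$ are bounded in modulus by $8a$, $16a+16\kappa a\le20a$ and $4a$. Expanding $|A^+|^2$ gives the first bound in (3). The second holds because only rows in $L$ change. □

From now on
$$T=k+1,\qquad\mu=T/\sqrt N\le10^{-4},\qquad\kappa=72T/N,\qquad\sigma=10\kappa,\qquad h_0=-\sigma\mathbf 1. \tag{3.1}$$
Note that $\sigma\sqrt N=720\mu$ and $\sqrt{\kappa T}\le9\mu$.

**Proposition 3.3.** *Assume (3.1), and fix $s,\zeta>0$ and a method with $k$ queries. There are orthonormal $\eta_0,\dots,\eta_T$ and triples $(e_l,h_l,b_l)$, $1\le l\le T$, as in Lemma 3.2 with $2T$ distinct indices, such that the following hold.*

(1) *The triples are orthogonal to one another and to $\mathbf 1$.*

(2) *$|\sum_l(e_l'+h_l')|_\infty\le\sigma$ and $|\sum_lb_l'|_\infty\le\sigma$.*

(3) *$\|S_T\|\le\|S_{T+1}\|\le s(2+792\mu)$.*

(4) *For $S=S_T$ there are answers leading to an output with $h_T\cdot E^*\hat u=0$. Consequently $J(\hat u)\ge V(S_{T+1})$.*

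*Proof.* Fix a unit vector $\eta_0$, and append $(0,\hat u,0)$ to the method as query number $T$. Suppose that the triples, the vectors $\eta_{l'}$ and the answers $(u_{l'},p_{l'},\xi_{l'})$ have been chosen for $l'<l$. They determine the query $(D_l,f_l,g_l)$. Put $d=E^*D_lE$, and let $U$ be spanned by
$$\mathbf 1,\quad d\mathbf 1,\quad E^*f_l,\qquad e_{l'},\ h_{l'},\ b_{l'},\ de_{l'},\ dh_{l'},\ E^*u_{l'}\quad(1\le l'<l).$$
Then $\dim U\le6l-3$. Apply Lemma 3.2 with $r=6T$, with $Z$ the indices already used, and with $A=\sum_{l'<l}[\,e_{l'}'+h_{l'}',\ b_{l'}'\,]$. This defines the $l$-th triple, and hence $S_l$.

Answer the query for the operator $S_l$. An answer exists by the Fredholm alternative. Then choose a unit vector $\eta_l$ orthogonal to $\eta_0,\dots,\eta_{l-1}$ and to $\xi_1,\dots,\xi_l$.

We have $p_l\in E\operatorname{span}\{\varphi_0,\dots,\varphi_{l-1}\}$, so $E^*u_l\in U+\operatorname{span}\{de_l\}$. Lemma 3.2(1) gives $h_l\cdot E^*u_l=0$. All later triples are orthogonal to $E^*u_l$ by construction. Therefore
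$$\varphi_{l'}\cdot E^*u_l=0,\qquad(\eta_{l'},\xi_l)=0\qquad\text{for all }l'\ge l.$$
It follows that $S_Tu_l=S_lu_l$ and $S_T^*\xi_l=S_l^*\xi_l$, so every answer is correct for $S_T$. Since $u_T=\hat u$, we also have $S_{T+1}\hat u=S_T\hat u$. This proves (4), and (1) holds by construction.

Let $a_*$ be the largest value of $|A|/\sqrt N$ that occurs, including the final one. By Lemma 3.2(3),
$$a_*^2\le\frac TN(64a_*+37\kappa)=\frac\kappa{72}(64a_*+37\kappa).$$
Thus $a_*\le2\kappa$, and $|A|_\infty\le10\kappa$ at every stage. This is (2).

Finally, for $t\in\mathbb R^{T+1}$, orthogonality and Lemma 3.2(2) give
$$\Big|\sum_lt_l\varphi_l\Big|^2=\sigma^2Nt_0^2+\sum_{l=1}^T|t_{l-1}e_l+t_lh_l|^2\le\big(\sigma^2N+4(1+4\sqrt\kappa)^2\big)|t|^2,$$
which implies (3). □

We can now determine the optimal rate.

**Theorem 3.4.** *Assume (2.1). For every method with $k$ queries there are $z\ne0$, an operator $S$ with $\|S\|\le1$ and rank at most $k+1$, and answers such that*
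$$J(\hat u)-V(S)\ge\tfrac14(1-\rho^2)^2\rho^{2k+2}\|z\|^2. \tag{3.2}$$
*Hence, for fixed $\alpha$ and $\varepsilon\to0$, the least number of queries that guarantees $J(\hat u)-V(S)\le\varepsilon\|z\|^2$ for all $z$ and all $\|S\|\le1$ is*
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{4\operatorname{arsinh}\sqrt\alpha}.$$

*Proof.* Divide $\Omega$ into $N$ cells of equal measure, and let the $\chi_i$ be their normalized indicator functions, so that $H=\sqrt N$. Apply Proposition 3.3 with $s=(2+800\mu)^{-1}$ and $\zeta=r_0\sqrt{\alpha/N}$. Then $\|S_T\|<1$.

Let $\bar S_l$ be the operators of Lemma 2.4 with the same indices, $\theta_l$ and $\eta_l$. The contribution of $h_0$ and the primed vectors to the matrix $[\varphi_0,\dots,\varphi_T]$ has norm at most $\sigma\sqrt N+8\sqrt{\kappa T}$. Thus $\|S_l-\bar S_l\|\le C\mu$ with an absolute constant $C$. By Lemmas 2.3 and 2.4,
$$J(\hat u)-V(S_T)\ge V(S_{T+1})-V(S_T)\ge\Big(\tfrac12(1-\rho^2)^2\rho^{2T}-2C\mu\alpha^{-1/2}\Big)\zeta^2.$$
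For large $N$ this gives (3.2). The last assertion follows from (3.2), Proposition 2.2 and $\log(1/\rho)=2\operatorname{arsinh}\sqrt\alpha$. □

When $N$ is only a constant multiple of $T^2$, this perturbation argument is too coarse. We use Proposition 3.3(2) instead.

**Lemma 3.5.** *In Proposition 3.3 suppose that $T\le s/(6\sqrt\alpha)$ and $\zeta\le sr_0/(4H)$. Then*
$$V(S_{T+1})\ge\frac{\zeta^2}{4T},\qquad V(S_T)<\frac{\zeta^2}{8T}.$$

*Proof.* By Proposition 3.3(2),
$$\sum_{l=0}^T\varphi_l=-\sigma\mathbf 1+\sum_{l=1}^T(e_l'+h_l')-2\sum_{l=1}^T\theta_l\delta_{i_l}\le0.$$
For admissible $u$, the coefficients of $z-S_{T+1}u$ along $\eta_0,\dots,\eta_T$ therefore have sum at least $\zeta$. Hence $V(S_{T+1})\ge\zeta^2/(2T+2)\ge\zeta^2/(4T)$.

Now let $x=\sigma\mathbf 1+\sum_lb_l$. By Proposition 3.3(2), its entries lie in $[0,2]$. By orthogonality,
$$|x|^2\le\sigma^2N+T(1+4\sqrt\kappa)^2\le2T.$$
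Lemma 3.2(2) gives $|e_l\cdot b_l-1|\le28\kappa$ and $|h_l\cdot b_l+1|\le28\kappa$. Using orthogonality again,
$$\varphi_0\cdot x\ge1-28\kappa-\sigma^2N\ge\tfrac12,\qquad|\varphi_l\cdot x|\le56\kappa\quad(1\le l<T).$$
The control $u=\zeta Ex/(s\,\varphi_0\cdot x)$ is admissible, and $S_Tu-z$ has no component along $\eta_0$. Since $\kappa=72\mu^2/T$,
$$V(S_T)\le2\zeta^2\Big(T(56\kappa)^2+\frac{2\alpha T}{s^2}\Big)\le\frac{\zeta^2}T\Big(\frac1{100}+\frac19\Big)<\frac{\zeta^2}{8T}.\qquad\square$$

For $N\ge2$ cells of equal measure, let $\mathcal S_N$ be the set of operators with $\|S\|\le1$ for which $Su$ depends only on the cell averages of $u$. Problem 1.1 then reduces to a problem for cellwise constant controls.

**Theorem 3.6.** *Let $K=\{|v-\nu|\le1\}$.*

(1) *If $k+1\le10^{-4}\min\{\sqrt N,\alpha^{-1/2}\}$, then for every method with $k$ queries there are $S\in\mathcal S_N$, $\|z\|\le1$ and answers such that*
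$$J(\hat u)>2V(S),\qquad J(\hat u)-V(S)>N^{-3/2}.$$

(2) *There is a method with $O(\min\{\sqrt N,\alpha^{-1/2}\}\log N)$ queries such that $J(\hat u)-V(S)\le N^{-3/2}$ for all $S\in\mathcal S_N$ and $\|z\|\le1$.*

*Proof.* **(1):** Use the normalized indicator functions, $s=\frac13$ and $\zeta=1/(12\sqrt N)$. Proposition 3.3 and Lemma 3.5 apply, and $\zeta^2/(8T)=1/(1152NT)>N^{-3/2}$.

**(2):** If $\alpha\ge1/N$, use Proposition 2.2. Otherwise use the short-step barrier method for convex quadratic objectives [14, Section 3.2]. The barrier $-\sum_i\log(1-|u_i-\nu|^2)$ in the cell values $u_i$ has parameter $N$ and center $u_i=\nu$. Accuracy $N^{-3/2}$ therefore takes $O(\sqrt N\log N)$ Newton steps, each of which needs at most two queries. □

## 4. Generalization

### 4.1. Extension to smoothing operators and elliptic systems

The local theory in [7, 18] rests on a bound for $S^*$ with values in $L^q$, $q>2$. That in [9] rests on $H^2$ regularity. Neither hypothesis prevents polynomial growth in $1/\alpha$.

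Let $\Lambda$ be a second order elliptic system with smooth coefficients that is an isomorphism from $(H^2\cap H_0^1)^m$ to $(L^2)^m$. For an observation operator $Q:(L^2)^m\to Y$ and $S=Q\Lambda^{-1}$, the Newton system becomes
$$\Lambda y=f+Dp,\qquad\Lambda^Tp=Q^*(g-Qy),\qquad y|_{\partial\Omega}=p|_{\partial\Omega}=0.$$

**Theorem 4.1.** *Assume (2.1), and consider one of the following classes with its exponent $\omega$:*

(1) *all $S$ with $\|S^*\|_{Y\to L^q}\le1$, where $2\le q\le\infty$, and $\omega=1/(4-4/q)$;*

(2) *all $S=Q\Lambda^{-1}$ with $\|Q\|\le1$, and $\omega=n/(2n+8)$.*

*There is $c>0$, independent of $\alpha$, with the following property. For every method with $k$ queries and $k+1\le c\,\alpha^{-\omega}$, there are $S$ in the class, $z\ne0$ and answers such that $J(\hat u)>2V(S)$.*

*Proof.* In both cases we choose $s$ so that $S_T$ belongs to the class, take $\zeta$ small, and apply Lemma 3.5.

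**(1):** Use $N=10^8T^2$ equal cells. Then $\|Ex\|_{L^q}\le N^{1/2-1/q}|x|$, so we can take $s=\frac13N^{1/q-1/2}$. The condition $T\le s/(6\sqrt\alpha)$ becomes $T^{2-2/q}\le c'\alpha^{-1/2}$.

**(2):** Divide a fixed cube compactly contained in $\Omega$ into $N$ congruent cubes, where $10^8T^2\le N\le2^n10^8T^2$. Let the $\chi_i$ be normalized, rescaled translates of one smooth nonnegative bump, supported inside these cubes. Then $\|\Lambda^TEx\|\le CN^{2/n}|x|$. Integration by parts gives $S_T=Q\Lambda^{-1}$, where
$$Qy=s\sum_{l<T}(y,\Lambda^TE\varphi_l)\,\eta_l,\qquad\|Q\|\le3sCN^{2/n}.$$
With $s=(3CN^{2/n})^{-1}$, the condition on $T$ holds if $T^{1+4/n}\le c'\alpha^{-1/2}$. □

*Remark 4.1.* The exponent in (2) is $1/6$ for $n=2$ and $3/14$ for $n=3$. The observation consists of $k+1$ smooth weighted averages of the state. We do not prove that these exponents, or those for $q>2$, are optimal. An unknown $Q$ is essential to the argument: if $Q=I$ and $\Lambda$ is known, then $S$ is known, and counting queries gives no lower bound.

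### 4.2. Extension to a general convex set

For a general $K$, such as the centered ball or the ellipsoids of [9], we compare the error with that of a starting control.

**Theorem 4.2.** *Let $K\ne\mathbb R^m$ be closed and convex with nonempty interior. The lower bounds of Theorems 3.4, 3.6(1) and 4.1 hold in the following form, with rank at most $k+2$ and no bound on $\|z\|$. The method is given an admissible nonoptimal control $u^0$, and*
$$J(\hat u)-V(S)\ge c_k\,\big(J(u^0)-V(S)\big).$$
*Here $c_k=\frac14(1-\rho^2)^2\rho^{2k+2}$ for Theorem 3.4, and $c_k=1/(8k+8)$ for the other two.*

*Proof.* Choose an interior point of $K$ and a nearest boundary point $v_0$. Then $K-v_0$ satisfies (2.1). Choose $N,s,\zeta,\chi_i$ for this set as in the corresponding proof. Let $\Omega'$ be the union of the supports of the $\chi_i$. Put $w\equiv v_0$, except in the elliptic case, where we take $w$ smooth, compactly supported and equal to $v_0$ on $\Omega'$.

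Let $u^0=P_Kw$. The vector $E^*u^0$ is a multiple of $\mathbf 1$, so $z^0=S_lu^0=s(h_0\cdot E^*u^0)\eta_0$ is known before the construction starts. Fix a unit vector $\eta\perp\eta_0$ and $t>0$, and put
$$\tilde S_lu=S_lu+t(w,u)\eta,\qquad\tilde z=\zeta\eta_0+z^0+(\alpha/t)\eta.$$
Repeat the proof of Proposition 3.3 for $\tilde S_l$, choosing $\eta_l\perp\eta$ and adding $E^*D_lw$ to $U$. The bound $\dim U\le6T$ still holds. The norm bounds used above are strict, uniformly over all methods, so $\tilde S_T$ lies in the required class for small $t$. In the elliptic case we use $(w,u)=(\Lambda^Tw,y)$.

For admissible $u$, the function $u'=(u-u^0)\chi_{\Omega'}$ is admissible for $K-v_0$. Up to an additive constant, the new cost is
$$\tilde J(u)=J(u')+\frac\alpha2\int_{\Omega\setminus\Omega'}\big(|u-w|^2-|u^0-w|^2\big)+\frac{t^2}2(w,u)^2,$$
where $J$ belongs to $S_T$ and $\zeta\eta_0$. The last two terms are nonnegative. Since $h_T\cdot E^*\hat u'=0$, we obtain
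$$\tilde J(\hat u)\ge V(S_{T+1}),\qquad0\le\min\tilde J\le V(S_T)+O(t^2),\qquad\tilde J(u^0)=\tfrac12\zeta^2+O(t^2).$$
Here $V$ refers to $K-v_0$, and the error terms are uniform over all methods. We have already shown that $V(S_T)+c_k\zeta^2\le V(S_{T+1})$, and $V(S_{T+1})\le\frac12\zeta^2$ because zero is admissible. The claim follows for small $t$. □

### 4.3. Extension to randomized methods with inexact solves

Now let the method depend measurably on a random seed and use only weights $D\ge0$. With each query it prescribes a tolerance $\varepsilon_l>0$, as small as it likes. An *inexact answer* is a triple with
$$u=f+Dp,\qquad\|p-S^*\xi\|+\|\xi-g+Su\|\le\varepsilon_l.$$

**Theorem 4.3.** *Assume (2.1). For every such method with $k$ queries there are $z\ne0$, an operator with $\|S\|\le1$, and a rule for giving inexact answers, such that (3.2) holds with probability at least $\frac12$.*

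*Proof.* Fix a small $t>0$. On the probability space $\Omega$ take independent functions $\psi_1,\psi_2,\dots$, each with the values $1,-1,0$ on sets of measure $t,t,1-2t$. Put
$$e^{(j)}=\psi_j/\sqrt t,\qquad h^{(j)}=(2t-|\psi_j|)/\sqrt t.$$
Each of the sequences $e^{(j)}$, $h^{(j)}$ and $e^{(j)}h^{(j)}$ is uniformly bounded and orthogonal, so it converges weakly to zero.

For indices $j_1<\dots<j_T$, let $\mathbf e_l=e^{(j_l)}\nu$, $\mathbf h_l=h^{(j_l)}\nu$ and $\mathbf h_0=\mathbf e_{T+1}=0$. Let $\eta_l$ be the unit vector of $\ell^2$ with index $j_l$, where $j_0=0$. Define $S_l$ by (2.2), with $(\mathbf h_{l'}+\mathbf e_{l'+1},u)$ in place of $\varphi_{l'}\cdot E^*u$.

Append the output as query $T$, with $\varepsilon_T=t\zeta$, and answer query $l$ exactly for $S_l$. Once $j_1,\dots,j_{l-1}$ are fixed, the first $l$ queries are fixed random variables. Since $D_l\ge0$, we have $\|\xi_l\|\le\|g_l-S_lf_l\|$, which is bounded independently of $j_l$. The three weak limits then show that, for every seed, as $j_l\to\infty$,
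$$(\mathbf e_l,u_{l'})\to0\quad(l'<l),\qquad(\mathbf h_l,u_{l'})\to0,\quad(\eta_l,\xi_{l'})=(\eta_l,g_{l'})\to0\quad(l'\le l).$$
Choose $j_l$ so that, with probability at least $1-1/(2T)$, all these quantities have modulus at most $\min_{l'\le l}\varepsilon_{l'}/(3T)$.

Suppose $s\le1$ and $\|S_{T+1}\|\le1$. Then, with probability at least $\frac12$, all answers are valid inexact answers for $S_T$, and $J(\hat u)\ge V(S_{T+1})-t^2\zeta^2$. Whenever an answer would be invalid, the rule returns the exact one instead.

It remains to compare with Lemma 2.4. As functions $\chi_i$ take the normalized indicators of the $2T$ disjoint sets
$$\{\psi_{j_l}=\pm1,\ \psi_{j_{l'}}=0\text{ for all }l'\ne l\},$$
each of measure $t(1-2t)^{T-1}$. Put $\theta_l=1$ and $\zeta=r_0\sqrt\alpha/H$. For $s=\frac12$, our operators differ from those of Lemma 2.4 by $O(T\sqrt t)$, uniformly in the indices. We can therefore fix $s=\frac12-O(T\sqrt t)$ in advance so that $\|S_{T+1}\|\le1$. For small $t$, Lemmas 2.3 and 2.4 give (3.2). □

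We do not claim Theorem 3.6(1) or Theorem 4.1 for randomized methods.
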